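# The Minimax Exponent for the Slope in Semi-Functional Partial Linear Quantile Regression with Randomly Censored Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how accurately the slope of a semi-functional partial linear quantile model can be estimated. We assume independent right censoring with follow-up beyond the quantile, bounded and conditionally nondegenerate scalar covariates, an $\alpha$-Hölder regression operator, and curves in a set of finite covering dimension $D$. Near zero, the conditional error density is bounded below and has Hölder smoothness $r\ge1$; it need not depend smoothly on the covariates. Put $s=\min(\alpha/D,1/2)$ and $\varrho=s(2r+s)/(r+s+2rs)$. A three-step estimator, tuned with these constants, is asymptotically normal after studentization and converges at the rate $n^{-\varrho}\log^8n$. No small-ball condition is needed. We prove a minimax lower bound of order $n^{-\varrho}$ on every $D$-regular set of curves when $\alpha\le1$, and on an explicit set for every $\alpha$. For $D>2\alpha$, this rate is polynomially slower than both the root-$n$ rate and the rate available in mean regression.

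**Keywords** Functional data analysis · Quantile regression · Semi-functional partial linear model · Random censorship · Minimax rate

**Mathematics Subject Classification** 62G20 · 62G05

## 1 Introduction

Functional data analysis treats curves as single observations, and its nonparametric theory compares them through a semi-metric [7]. The semi-functional partial linear model of [1] combines a nonparametric effect of a curve with a linear effect of scalar covariates.

Quantile regression [10] allows the whole error distribution to vary with the covariates. For Euclidean covariates, [11] and [21] obtained root-$n$ normal estimators of the slope in partial linear quantile models. They require smoothness of further nuisance functions besides the regression function. Higher-order corrections have recently weakened such conditions for quantile treatment effects [20]. The semi-functional quantile model was studied in [6].

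For censored responses, inverse-censoring-probability weights were used in [3, 5]. Ling, Yang, Yu, Ding and Jia [12] applied them to the model

$$\widetilde Y=Z^\top\beta+m(\chi)+\varepsilon,\qquad P(\varepsilon\le0\mid Z,\chi)=\tau. \tag{1.1}$$

Here $\tau\in(0,1)$ is fixed, $Z\in\mathbb R^p$, and $\chi$ lies in a set $S$ with semi-metric $d$. Along with $(Z,\chi)$, one observes $Y=\min(\widetilde Y,C)$ and $\Delta=I(\widetilde Y\le C)$.

Theorem 3.1 of [12] asserts root-$n$ normality for an $\alpha$-Hölder operator $m$, with no condition relating $\alpha$ to the dimension $D$ of $S$. We show that no estimator has this property throughout that model when $D>2\alpha$. For Lipschitz operators, the obstruction begins just above dimension two. We therefore ask which rate is possible, and whether normal inference is available at that rate.

Suppose that the error density has smoothness $r\ge1$ in its argument, and put

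$$s=\min\Big(\frac\alpha D,\frac12\Big),\qquad \varrho=\frac{s(2r+s)}{r+s+2rs}. \tag{1.2}$$

Under assumptions (A1)–(A5) below, we construct an asymptotically normal estimator with rate $n^{-\varrho}\log^8n$ for every finite $D$. We also show that these assumptions permit no larger exponent. In the case $r=1$ considered in [12],

$$\varrho=\frac{\alpha(\alpha+2D)}{D(D+3\alpha)}\qquad\text{for }D\ge2\alpha.$$

We know of no earlier result giving this exponent, even for uncensored data.

Several of our tools are borrowed. Differencing close observations is classical [19], and its use for very close pairs under a random design appears in [15, 17]. Estimating different nuisance quantities on separate samples follows [13]. We also use multilevel telescoping, as in [8], and Smolyak's sparse tensor product [18]. The lower bound builds on the mixture method of [16]. Rough nuisance functions are known to change minimax exponents for variance estimation [2] and conditional treatment effects [9]. The new ingredient here is an interaction between two spatial scales of $m$ and a narrow perturbation of the error density, together with an estimator that matches it.

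Section 2 describes the estimator. Section 3 gives the assumptions and the main results. Section 4 concludes, and Section 5 contains the proofs.

## 2 Methodology

We observe $n$ independent copies of $(Y,\Delta,Z,\chi)$. Write $W=(Z,\chi)$, $X=(1,Z^\top)^\top$, $q(W)=Z^\top\beta+m(\chi)$, $G(y)=P(C>y)$ and $\ell=\log n$. The constants $c_0,L,\kappa,\kappa_0$ are specified in Sect. 3.1.

We use nested partitions $\mathcal A_K$ of $S$, for $1\le K\le n^2$, with $O(K)$ cells of diameter $O(K^{-1/D})$. To obtain them, take minimal $2^{-j}$-nets of $S$ for the finitely many relevant $j$. Attach each curve to a nearest point of the finest net, and each net point to a nearest point of the next coarser net. The cells are the sets of descendants.

Let $K_0=n^{1/(1+2s)}$ and $K_t=(1+\kappa_0)^tK_0$. Let $T$ be the largest index with $K_T\le n\ell^{-12}$, and put

$$a_t=\ell^2K_t^{-s},\qquad h_t=\ell^4\sqrt{K_t/n},\qquad K_*=n^{\varrho/s}.$$

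Set aside $T+3$ batches of size $N=\lfloor n/(2T+6)\rfloor$: a censoring batch, a pilot batch, and batches numbered $0,\dots,T$. The remaining observations form the final batch.

A cell of $\mathcal A_{K_t}$ is called *active* if both of the following hold:

- for each $k\le t$, its ancestor in $\mathcal A_{K_k}$ contains at least $n/(K_k\ell^3)$ observations of batch $k$;
- its ancestor in $\mathcal A_{K_0}$ contains at least $n/(K_0\ell^3)$ pilot observations.

Let $S_n$ be the union of the active cells of $\mathcal A_{K_T}$.

**Step 1: a pilot fit.** Compute the Kaplan–Meier estimator $\widehat G$ from the censoring batch, and set

$$\omega_i=\frac{\Delta_iI(Y_i\le L)}{\max\{\widehat G(Y_i),c_0/2\}}.$$

In each cell $A\in\mathcal A_{K_0}$ with at least $n/(K_0\ell^3)$ pilot observations, use those observations to minimize

$$\sum_{i:\chi_i\in A}\big\{\omega_i(X_i^\top g-Y_i)_+-\tau X_i^\top g\big\}\quad\text{over }|g|\le2/c_0. \tag{2.1}$$

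Let $\widetilde m$ equal the fitted intercept on $A$, and let $\widetilde\beta$ be the fitted slope in the first such cell. Put $\widetilde q(W)=Z^\top\widetilde\beta+\widetilde m(\chi)$.

Fix a bounded kernel $\varphi$ supported on $[-1,1]$, with $\int\varphi=1$ and $\int y^j\varphi(y)\,dy=0$ for integers $1\le j<r$. Define

$$R_i=\tau-\omega_iI\{Y_i\le\widetilde q(W_i)\},\qquad U_i(h)=\frac{\omega_i}{h}\,\varphi\Big(\frac{Y_i-\widetilde q(W_i)}h\Big).$$

Thus $U_i(h)$ estimates a conditional density from a single observation.

**Step 2: multiscale corrections.** For $t=0,\dots,T$ and each active $A\in\mathcal A_{K_t}$, sum over the $n_{tA}$ observations of batch $t$ in $A$ to define

$$\widehat\gamma_t(x)=\frac{\kappa}{n_{tA}}\sum_{i:\chi_i\in A}X_i\Big\{R_i-\sum_{k<t}U_i(h_k)X_i^\top\widehat\gamma_k(x)\Big\},\qquad x\in A. \tag{2.2}$$

Let $\widehat u_t$ be the first coordinate of $\widehat\gamma_t$. The sum $\sum_t\widehat u_t$ is a noisy estimator of $m-\widetilde m$ with small bias.

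**Step 3: close pairs.** Let $b=2^{-J}$ be the largest power of two not exceeding $\ell^{-3}n^{(s-\varrho)/r}$, and put

$$J_t=J+\lceil\log_2(a_t/a_T)\rceil,\qquad M=\lceil n^{2\varrho}/(b\ell^{16})\rceil.$$

Select $M$ disjoint ordered pairs from the final batch. The two curves in each pair must lie in the same cell of $\mathcal A_{K_*}$, inside $S_n$. The selection may use only cell memberships and observation indices.

Label the members of a pair 1 and 2, and write $\mathbb P_M$ for the average over pairs. With $U_i^j=U_i(c_02^{-j-1})$ for $j\ge0$ and $U_i^{-1}=0$, define

$$Q_t=\sum_{j=0}^J(U_2^j-U_2^{j-1})\,U_1^{J_t-j},\qquad \xi=(Z_1-Z_2)R_1U_2^J,$$

$$\widehat H=\mathbb P_M\{(Z_1-Z_2)Z_1^\top Q_0\}.$$

The estimator and its covariance estimator are

$$\widehat\beta=\widetilde\beta+\widehat H^{-1}\mathbb P_M\Big\{\xi-(Z_1-Z_2)\sum_{t=0}^T\widehat u_t(\chi_1)Q_t\Big\}, \tag{2.3}$$

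$$\widehat V=M^{-1}\widehat H^{-1}\,\mathbb P_M(\xi\xi^\top)\,\widehat H^{-\top}.$$

If some step is undefined or $\widehat V$ is singular, set $\widehat\beta=0$ and $\widehat V=I_p$.

The reason for this form is that the mean of $R_i$ is approximately the pilot error multiplied by that observation's own conditional density. Plain differencing therefore does not remove $m-\widetilde m$. The factor $U_2^J$ restores symmetry up to a smoothing bias, and the terms $\widehat u_tQ_t$ correct that bias.

## 3 Theoretical Results

### 3.1 Notations and Assumptions

Fix $\alpha,D>0$, $r\ge1$, $c_0\in(0,1)$ and $L\in\mathbb R$. As in [7], the semi-metric is symmetric and satisfies the triangle inequality.

**(A1)** $|m(x)-m(x')|\le c_0^{-1}d(x,x')^\alpha$ on $S$, and $|m|,|\beta|,|Z|\le c_0^{-1}$.

**(A2)** $\chi\in S$ almost surely. For $0<h\le1$, the set $S$ is covered by at most $c_0^{-1}h^{-D}$ balls of radius $h$ with centres in $S$.

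**(A3)** $\operatorname{Var}(Z\mid\chi)\succeq c_0I_p$.

**(A4)** The conditional distribution function of $\varepsilon$ given $W$ is continuous. On $[-c_0,c_0]$ it has a density that is at least $c_0$ and has Hölder norm of order $r$ at most $c_0^{-1}$. For $r=1$, this is the bounded Lipschitz norm.

**(A5)** $C$ is independent of $(\widetilde Y,W)$, $q(W)\le L-c_0$, and $P(Y>L)\ge c_0$.

Let $\mathcal P$ be the class of laws satisfying (1.1) and (A1)–(A5). By (A1) and (A3), we can choose $\kappa,\kappa_0>0$, depending only on $c_0$, such that

$$2\kappa_0I\preceq\kappa\,\mathbb E\{g(W)XX^\top\mid\chi\}\preceq I\quad\text{whenever }c_0\le g\le c_0^{-1}. \tag{3.1}$$

We call $S$ *$D$-regular* if it carries a probability measure under which balls of radius $h\le1$ centred in $S$ have mass of exact order $h^D$. An example in $L^2[0,1]$ is the set $S_D$ of curves

$$\chi=\sum_{j\ge1}2^{-j/D}B_je_j, \tag{3.2}$$

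where $(e_j)$ is orthonormal and the $B_j$ are independent fair binary digits. Two such curves whose digits first differ at $j$ are at distance of exact order $2^{-j/D}$. A *cylinder* is a subset of $S_D$ obtained by fixing finitely many initial digits.

**Comments on the assumptions.** Assumption (A2) follows from the small-ball condition of [12] with $\phi(h)\asymp h^D$, but it places no restriction on the law of $\chi$ within $S$. Assumptions (A1), (A3) and (A4) with $r=1$ correspond to their (A1), (A6), (A7) and (A9). Assumption (A5) is their censoring scheme, with the explicit requirement that the quantile precede the end of follow-up. We assume no smoothness of the law of $Z$ given $\chi$, and none of the error density as a function of $W$.

### 3.2 Main Results

**Theorem 3.1** *Let $\varrho$ be given by (1.2). Along every sequence of laws in $\mathcal P$,*

$$\widehat V^{-1/2}(\widehat\beta-\beta)\xrightarrow{d}N(0,I_p).$$

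*With probability tending to one, the eigenvalues of $\widehat V$ lie between two positive constant multiples of $n^{-2\varrho}\log^{16}n$. In particular, uniformly over $\mathcal P$,*

$$\widehat\beta-\beta=O_p(n^{-\varrho}\log^8n).$$

**Theorem 3.2** *Let $p=1$ and $L=1$, and fix any censoring law with $G(1)>0$. Suppose that either*

*(a) $S$ is $D$-regular and $\alpha\le1$, or*

*(b) $S=S_D$ and $\alpha>0$.*

*If $c_0$ is sufficiently small, there is $c>0$ such that, for all large $n$,*

$$\inf_{\check\beta}\ \sup_{P\in\mathcal P}P\big(|\check\beta-\beta|\ge cn^{-\varrho}\big)\ge\frac14.$$

*The infimum is over all estimators, and the supremum may be restricted to the given censoring law. In case (b), the law of $\chi$ may also be fixed as in (3.2).*

**Proposition 3.3** *Let $D>2\alpha$, let $\chi$ have the law (3.2), and fix any independent censoring law. Let $\varepsilon$ be independent of $W$ and normal, with variance one and $\tau$-quantile zero. Let $Z\in\{-1,1\}$ have conditional mean $g(\chi)$. For every sequence of estimators $\check\beta_n$, there are a fixed $\beta$, a fixed $\alpha$-Hölder $m$ and a fixed continuous $g$ with $|g|\le1/2$ for which $\sqrt n(\check\beta_n-\beta)$ is not tight.*

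**Comments on the main results.** Take $D\ge1$ and exponential censoring in Proposition 3.3. The resulting laws satisfy the hypotheses of [12, Theorem 3.1] with $\phi(h)=h^D$ and bandwidth $n^{-1/(4D)}$. Here their lower bound on the error density is read as holding near zero. That theorem therefore cannot hold as printed, and changing the estimator cannot repair it. Theorem 3.1 above gives a valid normal limit in every finite dimension, with the optimal exponent. The resulting confidence ellipsoids have asymptotically correct coverage uniformly over $\mathcal P$.

Definition (1.2) is equivalent to

$$\varrho\,(2+1/s+1/r)=2+s/r. \tag{3.3}$$

Thus $\varrho$ is a weighted average of $s$ and $2s/(1+2s)$, and

$$s\le\varrho\le\frac{2s}{1+2s}\le\frac12. \tag{3.4}$$

All three inequalities are strict when $D>2\alpha$.

In uncensored mean regression, differencing about $n^2/K$ pairs in the cells of $\mathcal A_K$ gives an error of order $\sqrt K/n+K^{-s}$. This yields the exponent $2s/(1+2s)$. For $D>2\alpha$, the quantile problem is thus strictly harder for every finite $r$, and the gap closes as $r\to\infty$. For $\alpha=r=1$ the exponents are as follows.

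| $D$ | Local fit, as in Step 1 | Minimax exponent $\varrho$ | Mean regression by pairs |
|---|---|---|---|
| 2 | 1/4 | 1/2 | 1/2 |
| 3 | 1/5 | 7/18 | 2/5 |
| 4 | 1/6 | 9/28 | 1/3 |
| 8 | 1/10 | 17/88 | 1/5 |

## 4 Conclusion

Under (A1)–(A5), the slope admits uniformly valid normal inference in every finite covering dimension. On the sets covered by Theorem 3.2, its minimax exponent is exactly (1.2).

The upper and lower bounds differ by a factor $\log^8n$, which we have not optimized. In particular, for $D\le2\alpha$ we obtain the root-$n$ rate only up to this factor. The estimator uses the constants of the class and is designed to establish the rate; we make no claim about its finite-sample performance. Adaptation, covariate-dependent censoring and sets of infinite covering dimension are not treated.

## 5 Proofs

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the fixed quantities defining $\mathcal P$ and on $\varphi$. We take $n$ large and put $\eta=\ell/\sqrt n$. The definitions and (3.4) give

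$$T\asymp\ell,\qquad N\asymp n/\ell,\qquad \sum_{t\le T}h_t\asymp h_T\asymp\ell^{-2},\qquad a_0=h_0/\ell^2,$$

$$a_0^2+\eta\lesssim a_T\lesssim\ell^8n^{-s},\qquad \eta\le b\le\ell^{-3},\qquad n\le K_*\le n^2.$$

By (A1), $m$ oscillates by $O(K^{-s})$ on each cell of $\mathcal A_K$. Write $F(\cdot\mid W)$ for the conditional distribution function of $\widetilde Y$, and put

$$u=m-\widetilde m,\qquad\theta=\beta-\widetilde\beta,\qquad\gamma=(u,\theta^\top)^\top.$$

Let $\mathcal G$ be the $\sigma$-field generated by the censoring batch, the pilot batch, the $\mathcal A_{K_t}$-memberships in batch $t$ for every $t$, and the $\mathcal A_{K_*}$-memberships in the final batch. Given $\mathcal G$, the observations outside the censoring and pilot batches are independent. Each follows the original law conditioned on its cell.

**Lemma 5.1** *There is an event $\Omega\in\mathcal G$, with probability tending to one uniformly over $\mathcal P$, on which:*

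*(i) $\sup_{y\le L}|\widehat G(y)-G(y)|\lesssim\eta$;*

*(ii) $|\gamma|\lesssim a_0$ wherever the pilot is defined;*

*(iii) each active $A\in\mathcal A_{K_t}$ contains $O(\ell n_{tA})$ observations of the final batch;*

*(iv) the $M$ pairs required in Step 3 exist.*

*Proof* (i) We apply the Kaplan–Meier inequality of [4] with the roles of response and censoring exchanged. There are no ties between them, because $\widetilde Y$ is continuous. The inequality states that, for an absolute constant $c$ and all $x>0$,

$$P\Big\{\sqrt N\sup_yP(\widetilde Y>y)\,|\widehat G(y)-G(y)|>x\Big\}\le2.5\,e^{-2x^2+cx}.$$

Taking $x=\sqrt\ell$ and using (A5) proves (i). Conditionally on such a $\widehat G$, every bounded function $g$ satisfies

$$\mathbb E\{\omega g(Y)\mid W\}=\int_{-\infty}^Lg\,dF+O(\eta)\int_{-\infty}^L|g|\,dF. \tag{5.1}$$

(ii) In a cell $A$ used in (2.1), choose $x_A\in A$ and put $g_A=(m(x_A),\beta^\top)^\top$. The loss of one observation at $g$, minus its loss at $g_A$, is

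$$\mathcal L(g)=\int_{X^\top g_A}^{X^\top g}\{\omega I(Y\le y)-\tau\}\,dy.$$

By (A4) and (A5), for bounded $z$,

$$\int_{q(W)}^z\{F(y\wedge L\mid W)-\tau\}\,dy\asymp\{z-q(W)\}^2.$$

Together with (3.1) and (5.1), this gives

$$\mathbb E\{\mathcal L(g)\mid A\}\ge c|g-g_A|^2-O\big(K_0^{-2s}+\eta|g-g_A|\big).$$

The function $\mathcal L$ has a bounded Lipschitz constant and vanishes at $g_A$. Apply Hoeffding's inequality on a $1/n$-net of the parameter ball, conditionally on the cell counts. With probability tending to one, the cell average of $\mathcal L(g)$ differs from its mean by $O(a_0|g-g_A|+1/n)$, simultaneously for all $g$ and all these cells. The cell average is nonpositive at the minimizer. Hence the minimizer is within $O(a_0)$ of $g_A$.

(iii) Let $n_A^*$ be the number of final-batch observations in $A$. By Chernoff's inequality, with probability tending to one, all cells at levels $t\le T$ satisfy

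$$NP(A)\lesssim n_{tA}+\ell,\qquad n_A^*\lesssim nP(A)+\ell.$$

The first bound also holds for the pilot counts. Since active cells have $n_{tA}\ge\ell$, (iii) follows.

(iv) The same bounds show that the cells failing the count requirement at any one level have total mass $O(\ell^{-2})$. Thus $P(S_n)\ge1/2$ with probability tending to one.

Condition on all but the final batch. Over the cells $A\in\mathcal A_{K_*}$ in $S_n$, put $B=\sum_A\lfloor n_A^*/2\rfloor$ and $\mu_A=\mathbb En_A^*$. We have $\mathbb E\lfloor n_A^*/2\rfloor\gtrsim\mu_A^2/(1+\mu_A)$. To see this, use $P(n_A^*=2)$ when $\mu_A\le2$, and $(\mu_A-1)/2$ otherwise. The Cauchy–Schwarz inequality now gives $\mathbb EB\gtrsim n^2/K_*$.

Deleting an observation lowers $B$ by at most one, and at most $2B$ observations can lower it. The Efron–Stein inequality therefore gives $\operatorname{Var}B\le2\mathbb EB$. By (3.3), $M\asymp\ell^{-13}n^2/K_*$. Chebyshev's inequality completes the proof. □

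Until the end of the proof of Theorem 3.1, we condition on $\mathcal G$ and work on $\Omega$. Let $f(W)$ be the conditional density of $\widetilde Y$ at $\widetilde q(W)$, so that $c_0\le f\le c_0^{-1}$. For a pair, write $f_i=f(W_i)$ and $f_2^J=\mathbb E(U_2^J\mid W_2)$.

**Lemma 5.2** *Wherever the pilot is defined, and for $0<h\le c_0/2$,*

$$\mathbb E(R\mid W)=f(W)X^\top\gamma(\chi)+O(a_0^2+\eta),\qquad |R|\lesssim1,\qquad\mathbb E(R^2\mid W)\asymp1, \tag{5.2}$$

$$\mathbb E\{U(h)\mid W\}=f(W)+O(h^r+\eta),\qquad|U(h)|\lesssim h^{-1},\qquad\mathbb E\{U(h)^2\mid W\}\asymp h^{-1}. \tag{5.3}$$

*For a selected pair, $\mathbb E(Q_t\mid W_1,W_2)=f_1f_2^J+\delta_t$, where*

$$|\delta_t|\lesssim\ell\Big(\frac{b^ra_T}{a_t}+\eta\Big),\qquad\mathbb E(Q_t^2\mid W_1,W_2)\lesssim\frac{\ell^2a_t}{b\,a_T}. \tag{5.4}$$

*Proof* The means in (5.2) and (5.3) follow from (5.1), (A4) and Taylor's formula. The weight $\omega$ is bounded and satisfies $\omega^2\asymp\omega$, so (5.1) also gives the second moment of $U(h)$. Further, $R=\tau$ when $\widetilde Y>\widetilde q(W)$, and this event has conditional probability bounded away from zero.

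The two members of a pair are conditionally independent. In the $j$th term of $Q_t$, the two factors have conditional means

$$O(2^{-jr}+\eta)\qquad\text{and}\qquad f_1+O(2^{-(J_t-j)r}+\eta).$$

The means of the first factors sum to $f_2^J$. Hence $|\delta_t|\lesssim\ell(2^{-rJ_t}+\eta)$, and $2^{-rJ_t}\le b^ra_T/a_t$ because $r\ge1$.

Each term of $Q_t$ has second moment $O(2^j2^{J_t-j})=O(2^{J_t})$. Minkowski's inequality gives the last bound. □

Let $\nu$ be the average, over the selected pairs, of the law of $\chi$ conditioned on the pair's cell. This measure is $\mathcal G$-measurable and is supported on $S_n$.

**Lemma 5.3** *There are $\mathcal G$-measurable functions $\bar u_t$ such that, on $S_n$,*

$$|\bar u_t|\lesssim a_t,\qquad\Big|u-\sum_{t=0}^T\bar u_t\Big|\lesssim a_T. \tag{5.5}$$

*There is also an event $\Omega'$, determined by $\mathcal G$ and batches $0,\dots,T$, with conditional probability tending to one, on which $|\widehat u_t|\le h_t$ on $S_n$ for all $t$. For every bounded $\mathcal G$-measurable function $g$,*

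$$\mathbb E\Big[I(\Omega')\Big\{\int g\,(\widehat u_t-\bar u_t)\,d\nu\Big\}^2\Big]\lesssim\frac{\ell^4\|g\|_\infty^2}M. \tag{5.6}$$

*Proof* Fix a curve $x$, and let $A_t\in\mathcal A_{K_t}$ be the cell containing it. For as long as $A_t$ is active, put

$$P_t=\kappa\mathbb E(fXX^\top\mid A_t),\qquad P_{tk}=\kappa\mathbb E\{U(h_k)XX^\top\mid A_t\},\qquad y_t=\kappa\mathbb E(XR\mid A_t).$$

By (3.1) and Lemma 5.2,

$$\|I-P_t\|\le1-2\kappa_0,\qquad P_{tk}=P_t+O(h_k),\qquad y_t=P_t\gamma(x)+O(a_t).$$

Equation (2.2) can be written as

$$\widehat\gamma_t=y_t+\zeta_t-\sum_{k<t}P_{tk}\widehat\gamma_k.$$

Given the earlier batches, the noise $\zeta_t$ is centred and independent across the cells of $\mathcal A_{K_t}$.

*Stability.* Consider the recursion $z_t=v_t-\sum_{k<t}P_{tk}z_k$ with arbitrary inputs $v_t$. Its partial sums $\Gamma_t=\sum_{k\le t}z_k$ satisfy

$$\Gamma_t=(I-P_t)\Gamma_{t-1}+v_t-\sum_{k<t}(P_{tk}-P_t)z_k. \tag{5.7}$$

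Since $\sum_kh_k\to0$ and $|z_k|\le|\Gamma_k|+|\Gamma_{k-1}|$, we obtain

$$\max_{k\le t}|\Gamma_k|\le\kappa_0^{-1}\max_{k\le t}|v_k|.$$

Thus $z_t=\sum_{k\le t}B_{tk}(x)v_k$ with uniformly bounded $\mathcal G$-measurable matrices $B_{tk}(x)$. Moreover, $|z_t|\lesssim\max_{k\le t}|v_k|$.

*Bias.* Let $\bar\gamma_t$ be the solution with inputs $y_t$, and let $\bar u_t$ be its first coordinate. Put $E_t=\sum_{k\le t}\bar\gamma_k-\gamma(x)$. We show by induction that $|E_t|\le c_1a_t$ for a large constant $c_1$.

For $t=-1$, this follows from Lemma 5.1(ii), with $a_{-1}=(1+\kappa_0)^sa_0$. Suppose that it holds before $t$. Then $|\bar\gamma_k|\le3c_1a_k$ for $k<t$. Because $s\le1/2$, we have $h_ka_k\le h_ta_t$. Also $(1-2\kappa_0)a_{t-1}\le(1-\kappa_0)a_t$. Hence (5.7) gives

$$|E_t|\le\{(1-\kappa_0)c_1+O(1)+O(c_1Th_T)\}\,a_t\le c_1a_t,$$

since $Th_T\to0$. This proves (5.5).

*Noise.* By linearity,

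$$\widehat\gamma_t-\bar\gamma_t=\sum_{k\le t}B_{tk}\zeta_k. \tag{5.8}$$

Let $\Omega_t$ be the event that $|\zeta_k|\le c_2h_k/\ell$ on every active cell at every level $k<t$. On $\Omega_t$, stability gives $|\widehat\gamma_k|\le O(a_k+h_k/\ell)\le h_k$ for $k<t$. The summands in (2.2) are then $O(\ell)$.

Since $n_{tA}\ge n/(K_t\ell^3)$, Hoeffding's inequality and a union bound give $P(\Omega_t\setminus\Omega_{t+1})\le1/n$ when $c_2$ is large. We take $\Omega'=\Omega_{T+1}$.

On $\Omega'$, we may replace $\zeta_k$ in (5.8) by $\zeta_kI(\Omega_k)$. These variables are uncorrelated across levels and cells, and their second moments are $O(\ell^2/n_{kA})$. Lemma 5.1(iii) gives $\nu(A)\lesssim\ell n_{kA}/M$. The left side of (5.6) is therefore at most a constant times

$$\|g\|_\infty^2\sum_{k\le t}\ \sum_{A\in\mathcal A_{K_k}\text{ active}}\frac{\ell^2\nu(A)^2}{n_{kA}}\lesssim\frac{\ell^4\|g\|_\infty^2}M.\qquad\square$$

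**Proof of Theorem 3.1** Put $\sigma_n=(Mb)^{-1/2}\asymp\ell^8n^{-\varrho}$. When $\widehat H$ is invertible, (2.3) gives

$$\widehat H(\widehat\beta-\beta)=\mathbb P_M(\xi-\xi'),\qquad\xi'=(Z_1-Z_2)\Big\{\sum_t\widehat u_tQ_t+Z_1^\top\theta\,Q_0\Big\}. \tag{5.9}$$

We work on $\Omega'$. Let $\overline{\mathbb E}$ denote expectation given $\mathcal G$ and batches $0,\dots,T$, averaged over the pairs.

*The conditional mean.* By Lemma 5.2,

$$\overline{\mathbb E}(\xi-\xi')=\mathcal I_1+\mathcal I_2+O(a_0^2+\eta),$$

where, with $\widehat u=\sum_t\widehat u_t$,

$$\mathcal I_1=\overline{\mathbb E}\{(Z_1-Z_2)f_1f_2\,(u-\widehat u)(\chi_1)\},$$

$$\mathcal I_2=\overline{\mathbb E}\Big[(Z_1-Z_2)\Big\{f_1(f_2^J-f_2)(u-\widehat u)(\chi_1)-\sum_t\delta_t\widehat u_t(\chi_1)-\delta_0Z_1^\top\theta\Big\}\Big].$$

By (3.4), $a_0^2+\eta\lesssim\ell^4n^{-\varrho}$.

The members of a pair are exchangeable, so $(Z_1-Z_2)f_1f_2$ has mean zero in each cell. The functions $\widetilde m$ and $\widehat u$ are constant on that cell. Only the oscillation of $m$ remains, and so

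$$|\mathcal I_1|\lesssim K_*^{-s}=n^{-\varrho}.$$

In $\mathcal I_2$, first replace each $\widehat u_t$ by $\bar u_t$. By (5.3)–(5.5) and $|\theta|\lesssim a_0$, the resulting expression is

$$O\{\ell^2(b^ra_T+\eta)\}=O(\ell^7n^{-\varrho}).$$

The error in this replacement has the form $\sum_t\int g_t(\widehat u_t-\bar u_t)\,d\nu$, where the $g_t$ are $\mathcal G$-measurable and $|g_t|\lesssim\ell b$. By (5.6) and Minkowski's inequality, this error is

$$O_p(\ell^4b/\sqrt M)=O_p(\ell^4b^{3/2}\sigma_n)=o_p(\sigma_n).$$

Consequently,

$$\overline{\mathbb E}(\xi-\xi')=o_p(\sigma_n). \tag{5.10}$$

*The fluctuation of the correction.* The sequence $h_t\sqrt{a_t}$ increases geometrically, and $|\theta|\le h_0$. By (5.4),

$$(\overline{\mathbb E}|\xi'|^2)^{1/2}\lesssim\sum_t\ell h_t\sqrt{\frac{a_t}{b\,a_T}}\lesssim\frac{\ell h_T}{\sqrt b}=o(b^{-1/2}).$$

The pairs are conditionally independent, so

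$$(\mathbb P_M-\overline{\mathbb E})\xi'=o_p(\sigma_n). \tag{5.11}$$

*The leading term.* Put $\Sigma=b\,\overline{\mathbb E}(\xi\xi^\top)$. By (A3), (5.2) and (5.3), its eigenvalues are bounded and bounded away from zero. Each $\xi$ has bounded conditional mean and satisfies $|\xi|\lesssim1/b$. Since $b\to0$ and $Mb\to\infty$, the Lindeberg theorem gives

$$\sigma_n^{-1}\Sigma^{-1/2}(\mathbb P_M-\overline{\mathbb E})\xi\xrightarrow{d}N(0,I_p). \tag{5.12}$$

The entries of $b\,\mathbb P_M(\xi\xi^\top)$ have conditional variance $O\{(Mb)^{-1}\}$. This matrix therefore equals $\Sigma+o_p(1)$.

*The matrix $\widehat H$.* By exchangeability and (A3),

$$H:=\overline{\mathbb E}\{(Z_1-Z_2)Z_1^\top f_1f_2\}=\tfrac12\overline{\mathbb E}\{(Z_1-Z_2)(Z_1-Z_2)^\top f_1f_2\}$$

has eigenvalues bounded and bounded away from zero. By Lemma 5.2, the conditional mean of $\widehat H$ is $H+O(\ell b)$. Since $a_0/a_T\le n^s$, its entries have conditional variance

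$$O\Big(\frac{\ell^2a_0}{Mb\,a_T}\Big)=O(\ell^{18}n^{s-2\varrho})=o(1).$$

Thus $\widehat H=H+o_p(1)$ and $\sigma_n^{-2}\widehat V=H^{-1}\Sigma H^{-1}+o_p(1)$.

The matrices $H$ and $\Sigma$ are $\mathcal G$-measurable, and (5.12) holds conditionally on $\mathcal G$. Combining (5.9)–(5.12) proves the normal limit and the claim about $\widehat V$. All the bounds are uniform over $\mathcal P$, so the argument applies along any sequence of laws. □

**Proof of Theorem 3.2** We may reveal the uncensored responses, because an estimator can censor them independently. If $\alpha\ge D/2$, then $\varrho=1/2$. In that case, two Gaussian linear models with $m=0$ and slopes a small multiple of $n^{-1/2}$ apart give the result. Assume from now on that $s=\alpha/D<1/2$.

*The design.* Choose powers of two $K\asymp n$ and $K'\asymp n^{\varrho/s}$, with $K\ge n$. We use $K$ groups of curves, each consisting of $K'/K$ subgroups, and give every subgroup probability $1/K'$. Distinct groups are at distance $\gtrsim K^{-1/D}$. Distinct subgroups are at distance $\gtrsim K'^{-1/D}$.

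In case (b), cylinders have these properties. In case (a), regularity provides $\gtrsim h^{-D}$ centres that are $3h$-separated. The ball of radius $h$ about each centre contains $\gtrsim(h/h')^D$ points that are $h'$-separated. Choose $h$ and $h'$ as suitably small multiples of $K^{-1/D}$ and $K'^{-1/D}$, and take single points as subgroups.

For a small constant $c_1>0$, put (within this proof)

$$a=c_1K^{-s},\qquad v=(K/K')^s,\qquad b=v^{1/r},\qquad a'=a(1-3v^2/4).$$

Since $s<\varrho<2s$, we have $a=o(v)$ and $v\le b\to0$.

*The response densities.* Fix three smooth functions as follows.

- $f_0$ is a positive density with bounded derivatives and $\tau$-quantile zero. It equals one near zero.
- $e$ has compact support and vanishes near zero. Its integrals over the negative and positive half-lines are $-1$ and $1$.
- $\psi$ is supported on $[-2,2]$ and equals one on $[-1,1]$. Its integral over each half-line is zero.

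For $|q|\le b$ and $|w|\le2v$, define

$$f_{q,w}(y)=f_0(y)+(1+w)q\,e(y)+w\,\psi(y/b). \tag{5.13}$$

For large $n$ this is a density, and it is at least $f_0/2$. Its Hölder norm of order $r$ is bounded, because $|w|\le2b^r$. On $[-b,b]$ its distribution function is $\tau+(1+w)(y-q)$. Its $\tau$-quantile is therefore exactly $q$.

*Two priors.* Give each group two fair signs $\sigma,\sigma'$, and each subgroup a fair sign $\lambda$, all independent. Under both priors, let

$$P(Z=z\mid\chi)=(2+z\lambda)/4\quad(z=\pm1),\qquad\zeta=\lambda-Z/2.$$

The response has conditional density (5.13), with

$$\text{prior 0:}\quad q=\sigma a',\quad w=\sigma'v\zeta;\qquad\qquad\text{prior 1:}\quad q=\sigma a-av\zeta,\quad w=\sigma v\zeta.$$

Under prior 0, $\beta=0$ and $m=\sigma a'$. Under prior 1, $\beta=av/2$ and $m=\sigma a-av\lambda$.

Since $a=c_1K^{-s}$ and $av=c_1K'^{-s}$, the separation of the groups and subgroups makes $m$ Hölder of order $\alpha$ with a bounded constant. In case (a), extend $m$ to $S$ by McShane's formula for $d^\alpha$, and truncate. Every law in either prior then belongs to $\mathcal P$ if $c_0$ is small enough.

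*Distance between the mixtures.* The covariates have the same joint law under the two mixtures. Given the covariates, different groups are independent. Consider a group with $k$ observations. The coefficient of $e$ in (5.13) is

$$\sigma a'+\sigma\sigma'a'v\zeta\quad\text{under prior 0},\qquad\sigma a(1-v^2\zeta^2)\quad\text{under prior 1}.$$

Suppose first that no subgroup contains two observations. Given the covariates, the $\zeta_i$ are then independent, with mean zero and second moment $3/4$. Under either prior, given $\sigma$ and $\sigma'$, the responses are independent with density $f_0+\sigma a'e$. The two mixtures therefore agree exactly on this group.

For an arbitrary configuration, also fix the signs $\lambda$, whose conditional law is the same under both priors. Write

$$A_i=a\,\frac{e(y_i)}{f_0(y_i)},\qquad B_i=v\zeta_i\psi(y_i/b),\qquad E_i=v\zeta_iA_i.$$

Up to a uniform error $c^kav^2$, the two likelihood ratios with respect to $f_0^{\otimes k}$ are

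$$\mathbb E_{\sigma,\sigma'}\prod_{i=1}^k(1+\sigma A_i+\sigma'B_i+\sigma\sigma'E_i)\qquad\text{and}\qquad\mathbb E_\sigma\prod_{i=1}^k(1+\sigma A_i+\sigma B_i).$$

Here and below, $c$ does not depend on $c_1\le1$.

Expand both products. Monomials with no factor $E_i$ and with even numbers of both $A_i$ and $B_i$ occur in both expressions and cancel. Every other surviving monomial contains either a product $A_iB_j$ or two factors $E_i$.

In $L^2(f_0^{\otimes k})$, a monomial of the first kind has norm at most $c^kav\sqrt b$, because $\psi(\cdot/b)$ is supported on an interval of length $4b$. One of the second kind has norm at most $c^ka^2v^2$. There are at most $4^k$ monomials in each product, and $v\le\sqrt b$. Both exact likelihood ratios are at least $2^{-k}$. After enlarging $c$, the squared Hellinger distance for the group is therefore at most

$$c^ka^2v^2b.$$

Two specified observations share a subgroup with probability $1/K'$. Each other observation falls in their group with probability $1/K$. We sum over groups and average over the covariates. The squared Hellinger distance between the full mixtures is then at most

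$$\binom n2\frac{c^2}{K'}\Big(1+\frac cK\Big)^na^2v^2b\ \lesssim\ c_1^2\,n^{2-\varrho/s-2\varrho+(s-\varrho)/r}=c_1^2,$$

where the last equality is (3.3).

For small $c_1$, the total variation distance is thus at most $1/2$. The two slopes differ by $av/2\asymp n^{-\varrho}$. Under at least one mixture, any estimator has error at least $av/4$ with probability at least $1/4$. The same holds for some law in that mixture. □

**Proof of Proposition 3.3** The statement is in the spirit of [14], and the mixtures are of the type used in [16].

Let $\Theta$ consist of the triples $(\beta,m,g)$ with $|\beta|\le1$, with $m$ of $\alpha$-Hölder norm at most one, and with $g$ continuous and $|g|\le1/2$. This space is complete in the uniform metric. For each $n$, the law of the sample is continuous on $\Theta$ in total variation. Hence the sets

$$\Theta_j=\big\{(\beta,m,g):P(\sqrt n\,|\check\beta_n-\beta|\le j)\ge0.9\text{ for all }n\ge j\big\}$$

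are closed.

Suppose that tightness holds at every point of $\Theta$. Then the $\Theta_j$ cover $\Theta$, and by Baire's theorem one of them contains an open ball. In this ball, choose $(\beta_0,m_0,g_0)$ that satisfies the three bounds strictly, with $g_0$ depending on only finitely many digits.

Choose a power of two $K$ with $n\ll K\ll n^{D/(2\alpha)}$. Put independent fair signs $\lambda$ on the $K$ cylinders of mass $1/K$. For a small fixed $\delta>0$, let

$$g=g_0+\delta(1-g_0^2)\lambda,\qquad t=\frac{3j}{\delta\sqrt n}.$$

Compare the random parameters

$$(\beta_0,m_0,g)\qquad\text{and}\qquad(\beta_0-\delta t,\ m_0+t(\lambda+\delta g_0),\ g).$$

Since $tK^{\alpha/D}\to0$, all their values lie in $\Theta_j$ for large $n$.

The covariates have the same law under both mixtures. The second mixture shifts the uncensored response by $\mu=t\{\lambda-\delta(Z-g_0)\}$. If a cylinder contains one observation, $\mu$ has mean zero given the covariates. The chi-square divergence for that cylinder is then $\mathbb Ee^{\mu\mu'}-1=O(t^4)$, where $\mu'$ is a conditionally independent copy of $\mu$. If a cylinder contains $k\ge2$ observations, convexity bounds its Kullback–Leibler divergence by $O(kt^2)$.

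The total Kullback–Leibler divergence is therefore $O(nt^4+n^2t^2/K)=o(1)$, and censoring cannot increase it. But the two slopes differ by $3j/\sqrt n$. The definition of $\Theta_j$ then gives two disjoint events, each with probability at least $0.9$ under its own mixture. This is a contradiction. □

## References

1. Aneiros-Pérez, G., Vieu, P.: Semi-functional partial linear regression. Stat. Probab. Lett. **76**, 1102–1110 (2006)
2. Aronow, P.M., Lopatto, P.: Nearly-minimax variance estimation under rough random design. arXiv:2607.13170 (2026)
3. Bang, H., Tsiatis, A.A.: Median regression with censored cost data. Biometrics **58**, 643–649 (2002)
4. Bitouzé, D., Laurent, B., Massart, P.: A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. Ann. Inst. H. Poincaré Probab. Stat. **35**, 735–763 (1999)
5. Bravo, F.: Semiparametric quantile regression with random censoring. Ann. Inst. Stat. Math. **72**, 265–295 (2020)
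6. Ding, H., Lu, Z., Zhang, J., Zhang, R.: Semi-functional partial linear quantile regression. Stat. Probab. Lett. **142**, 92–101 (2018)
7. Ferraty, F., Vieu, P.: Nonparametric Functional Data Analysis: Theory and Practice. Springer, New York (2006)
8. Giles, M.B.: Multilevel Monte Carlo path simulation. Oper. Res. **56**, 607–617 (2008)
9. Hou, Y., Li, Z.: Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623 (2026)
10. Koenker, R., Bassett, G.: Regression quantiles. Econometrica **46**, 33–50 (1978)
11. Lee, S.: Efficient semiparametric estimation of a partially linear quantile regression model. Econom. Theory **19**, 1–31 (2003)
12. Ling, N., Yang, J., Yu, T., Ding, H., Jia, Z.: Semi-functional partial linear quantile regression model with randomly censored responses. Commun. Math. Stat. https://doi.org/10.1007/s40304-023-00377-z
13. Newey, W.K., Robins, J.M.: Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138 (2018)
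14. Ritov, Y., Bickel, P.J.: Achieving information bounds in non and semiparametric models. Ann. Stat. **18**, 925–938 (1990)
15. Robins, J., Li, L., Tchetgen Tchetgen, E., van der Vaart, A.: Higher order influence functions and minimax estimation of nonlinear functionals. In: Probability and Statistics: Essays in Honor of David A. Freedman, pp. 335–421. IMS (2008)
16. Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A.: Semiparametric minimax rates. Electron. J. Stat. **3**, 1305–1321 (2009)
17. Shen, Y., Gao, C., Witten, D., Han, F.: Optimal estimation of variance in nonparametric regression with random design. Ann. Stat. **48**, 3589–3618 (2020)
18. Smolyak, S.A.: Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Math. Dokl. **4**, 240–243 (1963)
19. Yatchew, A.: An elementary estimator of the partial linear model. Econ. Lett. **57**, 135–143 (1997)
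20. Zhang, Y., Liu, L., Zhang, Z.: Higher-order debiased estimators for general treatment models. arXiv:2606.01706 (2026)
21. Zhong, Q., Wang, J.-L.: Neural networks for partially linear quantile regression. arXiv:2106.06225 (2021)
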